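# Hybrid-Order Split Learning with Many Clients and Moving Cuts: Minimax Regret for Convex Losses with One Forward Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid-order split learning trains a client from loss values and a server from gradients. We study its limits when the active client and the cut may change in every round and each batch is evaluated only once. The losses are jointly convex, Lipschitz and bounded, and an adaptive adversary chooses them. In each round the gradient is missing on an announced subspace of dimension at most $d$, inside a space of $n$ client-side parameters. Let $D_c$ and $D_s$ be the normalized client and server radii. If $n\ge dD_c^2$ or $T\ge nd^3$, we prove that the minimax regret over $T$ rounds is, up to logarithmic factors,

$$\min\Big\{T,\ D_s\sqrt T+\min\big\{\sqrt{dD_c}\,T^{3/4},\ d\sqrt{nT}\big\}\Big\}.$$

In the remaining cases the bounds differ by at most a further factor $d^{1/4}$. The server's term is paid once, with leading constant one, for any number of clients and any server dimension. A one-point version of hybrid-order SGD attains the $T^{3/4}$ branch. The other branch is attained by a new algorithm whose server-side computation is exponential in $n$.

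## I. Introduction

Split learning (SL) divides a model between an edge client and a server [1]. Backpropagation forces the client to store activations, which zeroth-order (ZO) training avoids [2]. HOSL [3] therefore pairs a ZO client with a first-order (FO) server. Its central message is that the convergence rate should depend on the client's dimension and not on the server's.

The authors of HOSL name two limitations. Each batch needs several forward passes, and the analysis has a single client with no data heterogeneity. In a deployed system, many clients share one server and different devices cut the model at different layers. The set of parameters without a gradient then changes from round to round.

A theory for one fixed cut does not settle this case. Suppose that $M$ clients have $d$ parameters each. Merging them into one ZO block incurs the bandit cost of dimension $Md$. Training them separately incurs the server's learning cost $M$ times, and is not even an option when their parameters overlap in arbitrary ways.

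> **Q:** *With one forward pass per batch and a cut that changes arbitrarily, what do the missing client gradients cost, and can the server still learn at its first-order rate?*

We answer this question for bounded, Lipschitz, jointly convex losses. Our contributions are the following.

- We give an algorithm with regret $(1+o(1))D_s\sqrt T+\tilde O(d\sqrt{nT})$ for every sequence of announced cuts. The cost is linear in the number of directions hidden per round, but grows only as the square root of the number ever hidden. The algorithm takes time exponential in $n$.
- We prove lower bounds against adaptive adversaries. They determine the minimax regret up to logarithms when $n\ge dD_c^2$ or $T\ge nd^3$. They also identify a range in which a one-point version of HOSL is already optimal.
- For clients with private blocks of sizes $d_i$ and known round counts $T_i\ge d_i^4$, we obtain the additive law $\tilde\Theta(D_s\sqrt T+\sum_i d_i^{3/2}\sqrt{T_i})$, provided $D_c\ge\sqrt M$ and $D_s\le\sqrt T$.

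## II. Related Work

**Hybrid-Order Split Learning.** HOSL [3] studies stationarity for smooth nonconvex losses. HERON-SFL [4] and HO-SFL [5] bring hybrid-order updates to federated systems. These methods use additional perturbed forward passes. Our guarantees concern global performance on arbitrary data sequences and require convexity, so they do not imply the nonconvex results of those papers.

**Bandit Convex Optimization.** When no gradients are available in dimension $n$, one-point gradient descent has regret of order $T^{3/4}$ [6]. Kernel methods [7] and online Newton methods [8] achieve $\mathrm{poly}(n)\sqrt T$. Bakhtiari et al. [9] and He and Zhang [10] recently reached $\tilde O(n^{3/2}\sqrt T)$, and [10] also proves lower bounds for this single-block problem. Rajaraman and Han [11] prove $\Omega(n^{4/3}\sqrt T)$ for stochastic losses. These results have neither a server nor a moving cut.

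The closest work with a moving hidden subspace is that of Saha et al. [12]. They obtain $\tilde\Theta(\min\{\sqrt{nT},T^{3/4}\})$ when each loss depends on one known scalar feature of the parameters. We allow any $d$, and the loss may couple the hidden directions to arbitrarily many others.

**Techniques.** Exponential weights with optimistic surrogate losses follows [7]. Lemma 1 is a regularized form of the outlier removal of Dunagan and Vempala [13]. Compensating base learners for importance weighting is an idea from the combination of bandit algorithms [14], [15]. Hiding a minimizer under a convex minorant is related to the information-ratio examples of [16]. The main new ingredient is a way to explore an arbitrary distribution of candidate models with importance weights whose mean square is $1+o(1)$.

## III. Method

### A. Split Learning with a Moving Cut

The model is $v=(x,y)\in K\subset\mathbb R^n\times\mathbb R^{d_s}$. The vector $x$ contains every parameter that some client may execute, and $y$ always resides on the server. Fix $1\le d\le n$. Round $t=1,\dots,T$ proceeds as follows.

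1. Knowing the past, the adversary announces a subspace $V_t\subset\mathbb R^n\times\{0\}$ of dimension at most $d$. It secretly chooses a loss $f_t$ and a measurable subgradient selection $g_t(\cdot)\in\partial f_t(\cdot)$.
2. The learner chooses one point $v_t\in K$.
3. The learner observes $f_t(v_t)$ and the projection $q_t$ of $g_t(v_t)$ onto $V_t^\perp$.

For $M$ clients with private blocks, $n=Md$ and $V_t$ is the active client's block. Shared layers and different cut positions give overlapping subspaces. We measure

$$\mathrm{Reg}_T=\sup_{v\in K}\ \mathbb E\sum_{t=1}^T\big(f_t(v_t)-f_t(v)\big).$$

By discarding information, we may assume $\dim V_t=d$. Let the columns of $U_t$ be an orthonormal basis of $V_t$. Let $D_c$ and $D_s$ bound $\|x\|$ and $\|y\|$ on $K$, and put

$$\Lambda=\max\{3,T,D_c,D_s\},\qquad L=\log\Lambda .$$

The symbols $c$, $C$ and $O(\cdot)$ involve only absolute constants. A tilde hides powers of $L$.

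### B. One-Point HOSL

Let $\epsilon=\sqrt{D_c}\,T^{-1/4}$. If $\epsilon\sqrt d>1$, always play $0$. Otherwise start from $\bar v_1=0$. In each round, draw $\xi\in[-1,1]^d$ with independent coordinates of density $\cos^2(\pi\xi_i/2)$. Play $v_t=\bar v_t+\epsilon U_t\xi$ and form

$$\hat g_t=q_t+\frac{f_t(v_t)}{\epsilon}\,U_t\big(\pi\tan(\pi\xi_i/2)\big)_{i\le d}.$$

Take a gradient step with rate $\eta_c=D_c\epsilon/\sqrt{11dT}$ on $x$ and rate $\eta_s=D_s/\sqrt T$ on $y$. Then project onto $(1-\epsilon\sqrt d)K$ in the norm $(\|x\|^2/\eta_c+\|y\|^2/\eta_s)^{1/2}$. This is a direct adaptation of [6].

### C. Proposed Algorithm: Coordinated Split Learning (CSL)

The server keeps a distribution over candidate values of $x$. Each candidate has its own copy of the server parameters, and all candidates learn from the same forward pass. Set

$$\tau=10\sqrt L,\quad \beta=32dL^3,\quad H=\tau^2\beta,\quad \delta=\frac1{2\Lambda},$$

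$$\gamma=\sqrt{\frac{nL}T},\qquad \eta=\frac{\gamma}{3H},\qquad \alpha=\frac{D_s}{\sqrt T}.$$

If $\gamma H>1$ or $\alpha>2$, CSL always plays $0$. Otherwise it runs Phase 0 once and Phases 1–3 in each round. We omit the round index.

**Phase 0: Initialization.** Let $K'=(1-1/\Lambda)K$. Take a $1/\Lambda$-net of the radius-$D_c$ ball in $\mathbb R^n$ with at most $\Lambda^{3n}$ points. The candidates $e$ are the net points $x_e$ for which

$$\mathcal Y_e=\{y:(x_e,y)\in K'\}$$

is nonempty. Let $p$ be uniform, and let $y_e$ be the projection of $0$ onto $\mathcal Y_e$. In each round, write $v_e=(x_e,y_e)$ and $b_e=U^\top v_e$. Note that $b_e$ does not depend on $y_e$.

**Phase 1: Group Selection.** Lemma 2 constructs a set $S_\infty$ of small mass and a decomposition

$$p=p\mathbf 1_{S_\infty}+\sum_{j=0}^k\pi_jP_j,$$

in which no distribution $P_j$ has outliers in the coordinates $b_e$. Define

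$$\lambda_j(e)=\frac{P_j(e)}{p(e)},\qquad \sigma_e^2=(1+\tau^{-2})\sum_j\pi_j\lambda_j(e)^2 .$$

Draw $J=j$ with probability $\pi_j$. With the remaining probability $p(S_\infty)$, play $0$ and skip Phase 2.

**Phase 2: Joint Perturbation.** Let $P=P_J$, with means $\bar v$ and $\bar b$. For $e\in\operatorname{supp}P$, define

$$\Sigma=\mathrm{Cov}_P(b)+\delta^2I,\qquad u_e=H^{-1/2}\Sigma^{-1/2}(b_e-\bar b),$$

$$W=H^{-1/2}\big(\mathrm{Cov}_P(v,b)+\delta^2U\big)\Sigma^{-1/2},\qquad X(\xi)=\bar v+W\xi .$$

Thus every other parameter follows its linear regression on the hidden coordinates. Draw $\xi\sim N(0,I_d)$, and define the events

$$\mathcal G=\{\|\xi\|\le\tau\sqrt d,\ \ X(\xi+h)\in K\text{ for all }\|h\|\le1\},$$

$$\mathcal G_e=\mathcal G\cap\{|\langle u_e,\xi\rangle|\le\tfrac12\}.$$

Play $X(\xi)$ on $\mathcal G$, and play $0$ otherwise. On $\mathcal G$, the feedback is $F(\xi)=f(X(\xi))$ and $q$.

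**Phase 3: Update.** For $e\in\operatorname{supp}P_J$, put

$$w_e=1+\langle u_e,\xi\rangle,\qquad r_e(y)=(x_e,y)-\bar v-HWu_e,$$

$$c_e=w_e\big(1+d+\langle\xi,Hu_e-\xi\rangle\big)-\langle u_e,Hu_e-\xi\rangle,$$

$$\hat f_e(y)=\lambda_J(e)\,\mathbf 1_{\mathcal G_e}\Big[c_eF(\xi)+w_e\max\{\langle q,r_e(y)\rangle,-H\}\Big].\tag{1}$$

Set $\hat f_e\equiv-1$ for $e\in S_\infty$, including when Phase 2 is skipped. Set $\hat f_e\equiv0$ in all remaining cases. Each $\hat f_e$ is convex. Update every candidate by

$$\ell_e=\hat f_e(y_e)-\frac\alpha2\sigma_e^2,\qquad p^+(e)\propto p(e)\exp(-\eta\ell_e),$$

$$y_e^+=\Pi_{\mathcal Y_e}\big(y_e-\alpha\nabla\hat f_e(y_e)\big),$$

where $\nabla$ denotes any subgradient.

## IV. Convergence Analysis

**Assumption 1 (Domain).** The set $K$ is compact and convex, and it contains the Euclidean unit ball. On $K$ we have $\|x\|\le D_c$ and $\|y\|\le D_s$, with $D_c,D_s\ge1$.

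**Assumption 2 (Losses).** Each $f_t$ is convex and $1$-Lipschitz on $\mathbb R^{n+d_s}$, and $|f_t|\le1$ on $K$.

For $G$-Lipschitz losses bounded by $B$, this amounts to measuring lengths in units of $B/G$. Both assumptions are in force throughout. All proofs are in the Appendix.

### A. Upper Bounds

**Theorem 1.** For every adversary and every $d_s$, CSL satisfies

$$\mathrm{Reg}_T\le\Big(1+\frac1L\Big)D_s\sqrt T+C\,d\sqrt{nT}\,L^{9/2}.$$

Up to the factor $1+1/L$, the first term is the bound for online gradient descent on the server alone [17]. The second term has only a logarithmic dependence on either radius.

**Proposition 2.** One-point HOSL satisfies

$$\mathrm{Reg}_T\le D_s\sqrt T+7\sqrt{dD_c}\,T^{3/4}.$$

### B. Lower Bounds and the Minimax Regret

For given $T,n,d,D_c,D_s$, let

$$\mathfrak R=\sup_{d_s,K}\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\mathrm{Reg}_T .$$

**Theorem 3.** We have $\mathfrak R\ge\min\{T,D_s\sqrt T\}$, even if each loss is fully revealed after its round. With hybrid-order feedback, we also have

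$$\mathfrak R\ge\frac c{L^2}\min\Big\{T,\ \sqrt{dD_c}\,T^{3/4},\ (nd)^{1/4}T^{3/4},\ d\sqrt{nT}\Big\}.$$

**Corollary 4.** If $n\ge dD_c^2$ or $T\ge nd^3$, then

$$\mathfrak R=\tilde\Theta\Big(\min\Big\{T,\ D_s\sqrt T+\min\big\{\sqrt{dD_c}\,T^{3/4},\ d\sqrt{nT}\big\}\Big\}\Big).$$

In all other cases the upper bound still holds, and the lower bound loses at most a further factor $d^{1/4}$.

**Corollary 5 (Heterogeneous Clients).** Suppose that client $i\le M$ owns a private block $x^{(i)}\in\mathbb R^{d_i}$ and is active in a known number $T_i\ge d_i^4$ of rounds, in any order. In those rounds, $V_t$ is its block and $f_t$ depends only on $(x^{(i)},y)$. If $D_c\ge\sqrt M$ and $D_s\le\sqrt T$, where $T=\sum_iT_i$, the minimax regret is

$$\tilde\Theta\Big(D_s\sqrt T+\sum_{i=1}^Md_i^{3/2}\sqrt{T_i}\Big).$$

**Remark 1 (Sharing the server).** Consider $M$ equal clients. Applying Theorem 1 to one merged block multiplies the client term by $M$. Applying it separately to each client multiplies the server term by $\sqrt M$. The moving-cut bound avoids both losses. If $T\to\infty$, $D_s\le\sqrt T$ and $d\sqrt n\,L^{9/2}=o(D_s)$, then $\mathfrak R=(1+o(1))D_s\sqrt T$. In this regime, client backpropagation would not improve even the leading constant.

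**Remark 2 (When SGD suffices).** Let each client's block be a unit ball, so that $D_c=\sqrt M$ and $n=dD_c^2$. Corollary 4 then applies at every horizon. One-point HOSL is minimax optimal up to logarithms as long as $T/M\le d^4$. Beyond that point, the optimal client term is $d^{3/2}\sqrt{MT}$.

**Table I. Regret bounds, omitting constants and logarithms**

| Method | Gradients used | Regret |
|---|---|---|
| Online gradient descent [17] | All | $(D_c+D_s)\sqrt T$ |
| Bandit methods [9], [10] | None | $(n+d_s)^{3/2}\sqrt T$ |
| One-point HOSL | On $V_t^\perp$ | $D_s\sqrt T+\sqrt{dD_c}\,T^{3/4}$ |
| CSL | On $V_t^\perp$ | $D_s\sqrt T+d\sqrt{nT}$ |

## V. Conclusion

For bounded Lipschitz convex losses, the costs of forward-only clients and a shared first-order server add. This holds with one forward pass per batch and arbitrary announced cuts. Under either condition of Corollary 4, both costs are determined up to logarithms.

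Several limitations remain. Joint convexity covers linearized models with convex losses, but not general deep networks. CSL stores exponentially many candidates on the server and sends the client its parameters in each round, so it establishes a statistical limit and is not a practical optimizer. The sharp dependence on $d$ in the lower bound uses an adaptive adversary and is not claimed for independent data. A gap of at most $d^{1/4}$ remains when $n<dD_c^2$ and $T<nd^3$.

## References

[1] P. Vepakomma, O. Gupta, T. Swedish, R. Raskar. Split learning for health: Distributed deep learning without sharing raw patient data. 2018.

[2] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[3] A. Lnu, Z. Li, D. Liang, C. Huang, R. Li, H. Yang. HOSL: Hybrid-order split learning for memory-constrained edge training. arXiv:2601.10940.

[4] Z. Kou, Z. Chen, J. Yang, C. Shen. Lean clients, full accuracy: Hybrid zeroth- and first-order split federated learning. arXiv:2601.09076.

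[5] Q. Chen, X. Wu, Y. Wang, X. Chen. HO-SFL: Hybrid-order split federated learning with backprop-free clients and dimension-free aggregation. arXiv:2603.14773.

[6] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. SODA, 2005.

[7] S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.

[8] H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.

[9] A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.

[10] L. He, L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942.

[11] N. Rajaraman, Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652.

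[12] A. Saha, N. Natarajan, P. Netrapalli, P. Jain. Optimal regret algorithm for pseudo-1d bandit convex optimization. ICML, 2021.

[13] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.

[14] A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.

[15] D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.

[16] A. Bakhtiari, T. Lattimore, C. Szepesvári. Thompson sampling for bandit convex optimisation. COLT, 2025.

[17] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[18] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, 2000.

## VI. Appendix

### A. Technical Lemmas

Regret is always at most $2T$, so Theorem 1 is trivial if $\gamma H>1$ or $\alpha>2$. For the analysis of CSL, assume $\gamma H\le1$ and $\alpha\le2$. Then $3200d\le H\le\sqrt T$, $L\ge16$ and $\gamma\le1/2$.

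For a nonzero, nonnegative weight vector $P$, define

$$\Gamma(P)=\sum_eP(e)\tilde b_e\tilde b_e^\top+\delta^2\operatorname{diag}(0,I_d),\qquad \tilde b_e=(1,b_e).$$

Call a probability vector $P$ *$B$-round* if $\tilde b_e^\top\Gamma(P)^{-1}\tilde b_e\le B$ on its support. For a probability vector, the Schur complement formula gives

$$\tilde b_e^\top\Gamma(P)^{-1}\tilde b_e=1+(b_e-\bar b)^\top\Sigma^{-1}(b_e-\bar b).\tag{2}$$

**Lemma 1 (Outlier Removal).** For every probability vector $p$ and every $\kappa\in(0,1/2]$, there is a set $S$ with $p(S)\ge1-\kappa$ such that $p(\cdot\mid S)$ is $(8dL/\kappa)$-round.

*Proof.* Put $B=8dL/\kappa$ and start with $S=\operatorname{supp}p$. While some $e\in S$ has $\tilde b_e^\top\Gamma(p\mathbf 1_S)^{-1}\tilde b_e>B$, remove it. Since $\Gamma(p\mathbf 1_S)\succeq p(e)\tilde b_e\tilde b_e^\top$, the removed candidate has $p(e)<1/B$. By the matrix determinant lemma, the removal multiplies the determinant by at most $\exp(-Bp(e))$.

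The initial determinant is at most $(\Lambda^2+\delta^2)^d$, and the current determinant is at least $p(S)\delta^{2d}$. Suppose that the removed mass reaches $\kappa$. At the first such time $p(S)\ge1/4$, so

$$\Lambda^{8d}=\exp(B\kappa)\le4(4\Lambda^4+1)^d\le\Lambda^{7d},$$

a contradiction. At termination, normalizing $p\mathbf 1_S$ can only increase $\Gamma$. ∎

**Lemma 2 (Decomposition).** Every positive probability vector $p$ has a decomposition as in Phase 1 such that:

1. $p(S_\infty)\le2\gamma$, and each $P_j$ vanishes on $S_\infty$;
2. each $P_j$ is $\beta$-round;
3. $\lambda_j(e)\le1/\gamma$, and $\sum_j\pi_j\sum_ep(e)\lambda_j(e)^2\le1+1/L$.

*Proof.* Let $s=L^{-2}$. Apply Lemma 1 with $\kappa=s$ to obtain $S_0$. While the unassigned mass is at least $2\gamma$, apply Lemma 1 with $\kappa=1/2$ to its normalization. This produces sets $S_1,\dots,S_k$ and a remainder $S_\infty$. Write $m_j=p(S_j)$. Then $m_j\ge\gamma$, $\sum_{j\ge1}m_j\le s$, and $k\le\log_2(1/\gamma)\le L$.

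We dilute each small group with the large group $S_0$. Define

$$P_0=p(\cdot\mid S_0),\qquad \pi_0=m_0\Big(1-\sum_{j\ge1}\frac{m_j}s\Big),$$

$$P_j=\frac{s\,p(\cdot\mid S_j)+m_0P_0}{s+m_0},\qquad \pi_j=\frac{m_j(s+m_0)}s\quad(j\ge1).$$

Substitution shows that $\sum_j\pi_jP_j$ equals $p$ outside $S_\infty$.

The map $\Gamma$ is affine on probability vectors. For $j\ge1$, the two components of $P_j$ have weights at least $s/2$ and $1/2$. They are $16dL$-round and $8dL^3$-round, respectively. Hence $P_j$ is $32dL^3$-round.

On $S_0$, every $\lambda_j$ is at most $1/m_0\le2$. On $S_j$ with $j\ge1$, we have $\lambda_j\le s/m_j$, because $s+m_0\ge1$. Both bounds are at most $1/\gamma$. Finally,

$$\sum_{j,e}\pi_jP_j(e)\lambda_j(e)\le\frac{m_0}{m_0}+\sum_{j\ge1}m_j\frac s{m_j}=1+ks\le1+\frac1L.\qquad∎$$

**Lemma 3 (The Query).** Let $P$ be $\beta$-round and let $e\in\operatorname{supp}P$. Then $\|u_e\|\le1/\tau$, $\|W\|\le\Lambda$, and $r_e(y)\in V^\perp$ for every $y$. Moreover,

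$$\mathbb E_Pw_e=1,\qquad \big\|X(\xi)-\mathbb E_P[w_ev_e]\big\|\le\frac{\delta\|\xi\|}{\sqrt H},\tag{3}$$

and $\Pr(\mathcal G_e^c)=O(\Lambda^{-10})$. Here $\mathbb E_P$ averages over candidates with $\xi$ fixed.

*Proof.* The bound on $u_e$ follows from (2). Since $\|v_e\|\le2\Lambda$, Cauchy–Schwarz gives $\|W\|\le(2\Lambda+\delta)/\sqrt H\le\Lambda$. We have $U^\top W=H^{-1/2}\Sigma^{1/2}$, so $HU^\top Wu_e=b_e-\bar b$ and $U^\top r_e(y)=0$. Next, $\mathbb E_Pu_e=0$ and

$$X(\xi)-\mathbb E_P[w_ev_e]=H^{-1/2}\delta^2U\Sigma^{-1/2}\xi,$$

which gives (3).

Let $\nu(\xi)=\mathbb E_P(|\langle u_e,\xi\rangle|-1/2)_+$. The Gaussian tail bound gives $\mathbb E\nu\le\exp(-\tau^2/8)=\Lambda^{-12.5}$. By Markov's inequality and Gaussian tails, outside an event of probability $O(\Lambda^{-10})$,

$$\nu(\xi)\le\frac1{8\Lambda^2},\qquad \|\xi\|\le\tau\sqrt d,\qquad |\langle u_e,\xi\rangle|\le\frac12 .$$

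Assume these inequalities and let $\|h\|\le1$. The signed weights $P(e)(1+\langle u_e,\xi+h\rangle)$ sum to one, and their negative mass $\nu'$ is at most $\nu(\xi)$. The corresponding average of the $v_e$ therefore equals $(1+\nu')v_+-\nu'v_-$ for some $v_\pm\in K'$. It lies within $4\Lambda\nu'\le1/(2\Lambda)$ of $K'$.

By (3), $X(\xi+h)$ is at most a further distance $\delta$ away. Assumption 1 implies that $K$ contains the $1/\Lambda$-neighborhood of $K'$. Thus $\mathcal G_e$ holds. ∎

**Lemma 4 (The Surrogates).** Condition on the past and on the adversary's current choice. For every candidate $e$ and every $y\in\mathcal Y_e$:

(a) If $e\notin S_\infty$, then $|\hat f_e(y)|\le\frac52H\lambda_J(e)$, with $\lambda_J=0$ when Phase 2 is skipped.

(b) $\mathbb E\|\nabla\hat f_e(y_e)\|^2\le\sigma_e^2$.

(c) $\mathbb E\hat f_e(y)\le f(x_e,y)+O(1/\Lambda)$.

(d) $\mathbb Ef(v_t)\le\sum_ep(e)\,\mathbb E\hat f_e(y_e)+4\gamma+O(1/\Lambda)$.

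*Proof.* Fix $J=j$ and $e\in\operatorname{supp}P_j$. For every $\xi$, including those outside $\mathcal G$, let $g$ be the selected subgradient at $X(\xi)$ and let $q$ be its projection onto $V^\perp$. Then $W^\top g\in\partial F(\xi)$, so it equals $\nabla F(\xi)$ almost everywhere. Define

$$\psi_e=F(\xi)+\langle W^\top g,Hu_e-\xi\rangle .$$

Since $r_e(y)\in V^\perp$, convexity gives

$$\psi_e+\langle q,r_e(y)\rangle=F(\xi)+\langle g,(x_e,y)-X(\xi)\rangle\le f(x_e,y).\tag{4}$$

*Estimating the hidden part.* The vector field $A(\xi)=w_e(Hu_e-\xi)$ has divergence $\langle u_e,Hu_e-\xi\rangle-dw_e$. Gaussian integration by parts states that $\mathbb E\langle\nabla F,A\rangle=\mathbb E[F(\langle\xi,A\rangle-\operatorname{div}A)]$. Therefore

$$\mathbb E[w_e\psi_e]=\mathbb E[c_eF].\tag{5}$$

*Bounds on the good event.* On $\mathcal G$, we have $|F|\le1$ on the unit ball around $\xi$, and hence $\|W^\top g\|\le2$. It follows that

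$$|\psi_e|\le1+2(H/\tau+\tau\sqrt d)\le H-1 .$$

Write $\chi_e(y)=\max\{\langle q,r_e(y)\rangle,-H\}$. By (4) and $\psi_e-H\le-1$, on $\mathcal G$ we obtain

$$\psi_e+\chi_e(y)\le f(x_e,y),\qquad |\chi_e(y)|\le H.\tag{6}$$

On $\mathcal G_e$, we also have $w_e\in[1/2,3/2]$ and

$$|c_e|\le\tfrac32(1+d+H/2+\tau^2d)+H/\tau^2+\tfrac12\le H.$$

This proves (a). Part (b) follows from $\|q\|\le1$ and $\mathbb Ew_e^2\le1+\tau^{-2}$.

*Truncation.* Each of $c_eF$, $w_e\psi_e$, $w_e\langle q,r_e(y)\rangle$, $w_e$ and $1+|F|$ is bounded in absolute value by $C\Lambda H(1+\|\xi\|)^4$. Its $L^2$ norm is thus at most $C\Lambda Hd^2\le C\Lambda^3$. By Lemma 3 and Cauchy–Schwarz, inserting or deleting $\mathbf 1_{\mathcal G_e}$ or $\mathbf 1_{\mathcal G}$ changes its expectation by $O(\Lambda^{-2})$.

*Proof of (c).* By (5), (6) and $\mathbb Ew_e=1$,

$$\begin{aligned}\mathbb E\big[\mathbf 1_{\mathcal G_e}(c_eF+w_e\chi_e(y))\big]&=\mathbb E\big[\mathbf 1_{\mathcal G_e}w_e(\psi_e+\chi_e(y))\big]+O(\Lambda^{-2})\\&\le f(x_e,y)+O(\Lambda^{-2}).\end{aligned}$$

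For $e\notin S_\infty$, average over $j$ using $\sum_j\pi_j\lambda_j(e)=1$. For $e\in S_\infty$, use $-1\le f(x_e,y)$.

*Proof of (d).* On $\mathcal G_e$ we have $w_e\chi_e(y_e)\ge w_e\langle q,r_e(y_e)\rangle$. Apply this inequality and delete the indicator. Then use (5), the identity in (4), and (3):

$$\begin{aligned}\mathbb E\,\mathbb E_{P_j}\big[\mathbf 1_{\mathcal G_e}(c_eF+w_e\chi_e(y_e))\big]&\ge\mathbb E\big[F+\langle g,\mathbb E_{P_j}[w_ev_e]-X(\xi)\rangle\big]-O(\Lambda^{-2})\\&\ge\mathbb E[f(v_t)\mid J=j]-O(1/\Lambda).\end{aligned}$$

Sum with weights $\pi_j$. The skipped round and the constant surrogates on $S_\infty$ each contribute an error of at most $p(S_\infty)\le2\gamma$. ∎

### B. Proofs of the Upper Bounds

**Proof of Theorem 1.** Fix $v^*\in K$ and write $(1-2/\Lambda)v^*=(x',y')$. Choose a net point $x_e$ within $1/\Lambda$ of $x'$. Then $(x_e,y')\in K'$, and

$$f_t(x_e,y')\le f_t(v^*)+5/\Lambda\quad\text{for all }t.$$

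*Server updates.* The usual projected gradient inequality gives, on every sample path,

$$\sum_t\hat f_{t,e}(y_{t,e})\le\sum_t\hat f_{t,e}(y')+\frac{D_s^2}{2\alpha}+\frac\alpha2\sum_t\|\nabla\hat f_{t,e}(y_{t,e})\|^2 .$$

By Lemma 4(b), the term subtracted in $\ell_{t,e}$ pays for the last sum in expectation. Lemma 4(c) then yields

$$\mathbb E\sum_t\ell_{t,e}\le\mathbb E\sum_tf_t(v^*)+\frac{D_s^2}{2\alpha}+O(1).\tag{7}$$

*Weight updates.* By Lemma 2, in every round and for every candidate $i$,

$$\sigma_i^2\le\frac2\gamma,\qquad \sum_ip(i)\sigma_i^2\le\Big(1+\frac1{100L}\Big)\Big(1+\frac1L\Big)\le1+\frac{1.1}L.\tag{8}$$

With Lemma 4(a) and $\alpha\le2$, this gives $|\ell_{t,i}|\le3H/\gamma=1/\eta$. The inequality $\exp(-z)\le1-z+z^2$ for $|z|\le1$ therefore gives the exponential-weights bound

$$\sum_t\langle p_t,\ell_t\rangle\le\sum_t\ell_{t,e}+\frac{3nL}\eta+\eta\sum_t\langle p_t,\ell_t^2\rangle.\tag{9}$$

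Lemmas 2 and 4(a), together with (8), imply

$$\eta\,\mathbb E\langle p_t,\ell_t^2\rangle\le2\eta\Big(1+\frac{25}2H^2\Big)+\frac{2\eta\alpha^2}\gamma\le27\eta H^2+\frac{2\alpha}H .$$

Combining this with Lemma 4(d) and (7)–(9), we obtain

$$\mathrm{Reg}_T\le\frac{D_s^2}{2\alpha}+\frac{\alpha T}2\Big(1+\frac{1.1}L+\frac4H\Big)+\frac{3nL}\eta+27\eta H^2T+4\gamma T+O(1).$$

The first two terms total at most $(1+1/L)D_s\sqrt T$. The others total $O(H\sqrt{nLT})$, and $H=3200dL^4$. ∎

**Proof of Proposition 2.** The claim is trivial if $\epsilon\sqrt d>1$. Otherwise every query is feasible by Assumption 1. Let

$$f_t^\epsilon(v)=\mathbb E_\xi f_t(v+\epsilon U_t\xi).$$

The negative logarithmic derivative of the coordinate density is $\pi\tan(\pi\xi_i/2)$, and its second moment is $\pi^2$. The density vanishes at $\pm1$. Integration by parts gives $\mathbb E\hat g_t=\mathbb Eg_t(v_t)\in\partial f_t^\epsilon(\bar v_t)$, conditionally on the past and on the adversary's choice.

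The $x$-part of $\hat g_t$ has second moment at most $1+\pi^2d/\epsilon^2\le11d/\epsilon^2$. The $y$-part has norm at most one. The projected gradient inequality in the weighted norm bounds the regret for the losses $f_t^\epsilon$ on $(1-\epsilon\sqrt d)K$ by

$$D_c\sqrt{11dT}/\epsilon+D_s\sqrt T.$$

The conditional expected loss is exactly $f_t^\epsilon(\bar v_t)$. For $v\in K$, we have $f_t^\epsilon((1-\epsilon\sqrt d)v)\le f_t(v)+3\epsilon\sqrt d$. Substitute $\epsilon$ and use $\sqrt{11}+3<7$. ∎

### C. Proof of the Lower Bounds

We first construct a convex function that is low at a hidden point. At typical queries, its value depends only weakly and linearly on that point.

For $z\in\mathbb R^d$, let $\omega(z)=\sqrt{1+\|z\|^2}$ and $\Psi(z)=z/\omega(z)$. For $\phi\in\mathbb R^d$ and $R>0$, define

$$h^\circ_\phi(z)=\omega(z)-1-\frac{2R}d\langle\phi,\Psi(z)\rangle.$$

Call $z$ *typical* if $|\langle\phi,\Psi(z)\rangle|\le R/4$.

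**Lemma 5 (A Hidden Low Point).** Suppose that $R\le\sqrt d/10$ and $d/2\le\|\phi\|^2\le2d$. There is a convex, $4/3$-Lipschitz function $h_\phi$ with $h_\phi(0)=0$ and $h_\phi(\phi/R)\le-1/2$, such that $h_\phi(z)=h_\phi^\circ(z)\ge-1/200$ at every typical $z$.

*Proof.* Put $a=2R\phi/d$, so that $\|a\|\le1/3$. We have $\nabla\omega=\Psi$ and

$$Q:=\nabla^2\omega=\frac{I-\Psi\Psi^\top}\omega,\qquad \omega^{-3}I\preceq Q\preceq\omega^{-1}I .$$

For a fixed vector $u$, the derivative of $u^\top Qu$ in direction $a$ is

$$-\frac1\omega\Big(\langle\Psi,a\rangle\,u^\top Qu+2\langle\Psi,u\rangle\,u^\top Qa\Big).$$

We have $|\langle\Psi,u\rangle|\le\omega^{3/2}(u^\top Qu)^{1/2}$ and $|u^\top Qa|\le\omega^{-1/2}\|a\|(u^\top Qu)^{1/2}$. The derivative is therefore at most $3\|a\|\,u^\top Qu\le u^\top Qu$ in absolute value. Hence $h_\phi^\circ$ is convex. Its gradient $\Psi-Qa$ has norm at most $4/3$.

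Let $h_\phi$ be the supremum of the tangent planes of $h^\circ_\phi$ at typical points. It is convex and $4/3$-Lipschitz. It agrees with $h^\circ_\phi$ at every typical point, including $0$, and its value there is at least $-R^2/(2d)\ge-1/200$.

Let $z$ be typical and write $\iota=\langle\phi,\Psi(z)\rangle$. Since $Qz=\Psi/\omega^2$, the tangent plane at $z$ has the following value at $\phi/R$:

$$-1+\frac1\omega\Big(1-\frac{2\|\phi\|^2}d\Big)+\frac\iota R+\frac{2\iota^2}{d\omega}-\frac{2R\iota}d(1-\omega^{-2}).$$

This is at most $-1+\frac14+\frac1{800}+\frac1{200}<-\frac12$. ∎

**Lemma 6 (Independent Clients).** Take $M$ disjoint blocks of dimensions $d_i$, and a fixed schedule that gives $T_i$ rounds to block $i$, with $\sum_iT_i\le T$. Let

$$K=\{x:\|x\|\le D_c,\ \max_i\|x^{(i)}\|\le1\}\times[-1,1],\qquad \varrho=\min\{1,D_c/\sqrt M\}.$$

For every learner there is an adversary, whose losses depend only on the active block, such that

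$$\mathrm{Reg}_T\ge\frac c{L^2}\sum_i\min\Big\{\varrho T_i,\ \sqrt{\varrho d_i}\,T_i^{3/4},\ d_i^{3/2}\sqrt{T_i}\Big\}-1 .$$

*Proof.* Keep $\tau=10\sqrt L$. We draw an independent hidden parameter $\theta_i$ for each client and independent offsets $Z_t\sim N(0,1/(4\tau^2))$. The subspace $V_t$ is the active block, so $q_t=0$. Unscheduled rounds have zero loss. We first describe an ideal experiment, extending the learner arbitrarily to all real observations. We then couple it to a legal adversary.

*Blocks with $d_i\ge1600\tau^2$.* Write $d=d_i$ and draw $\theta_i\sim N(0,I_d)$. Choose $R\in[4\tau,\sqrt d/10]$ to maximize

$$\Delta_i=\min\Big\{\frac{d^{3/2}}{8\tau R\sqrt{T_i}},\ \frac{\varrho R}{24\sqrt d}\Big\}.$$

The maximum of $\min\{A/R,BR\}$ over $[R_0,R_1]$ is $\min\{A/R_0,\sqrt{AB},BR_1\}$. Consequently,

$$\Delta_i\ge\frac c{L^2}\min\Big\{\varrho,\ \sqrt{\varrho d_i}\,T_i^{-1/4},\ d_i^{3/2}T_i^{-1/2}\Big\}.\tag{10}$$

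In a round of client $i$, let $\mu_t$ be the posterior mean of $\theta_i$ given the past. Put

$$\phi_t=\theta_i-\mu_t,\qquad z_t(v)=\frac1R\Big(\frac{2\sqrt d}\varrho\,x^{(i)}-\mu_t\Big).$$

The ideal observation is $\Delta_ih^\circ_{\phi_t}(z_t(v_t))+Z_t$. This is a known affine function of $\theta_i$ plus Gaussian noise. By induction, the posterior is Gaussian with covariance $C_t\preceq I$, and

$$\operatorname{tr}C_t^{-1}\le d+T_i(4\tau\Delta_iR/d)^2\le5d/4 .$$

Hence $\operatorname{tr}C_t\ge d^2/\operatorname{tr}C_t^{-1}\ge4d/5$.

We use the following consequence of [18, Lemma 1]. If $\phi\sim N(0,C)$ in $\mathbb R^d$ with $C\preceq I$, then with probability at least $1-2\exp(-u)$,

$$-2\sqrt{du}\le\|\phi\|^2-\operatorname{tr}C\le2\sqrt{du}+2u .$$

Taking $u=d/64$ shows that $\|\phi_t\|^2\in[d/2,2d]$ except with probability $2\Lambda^{-50}$. Given the past and the current query, $\langle\phi_t,\Psi(z_t(v_t))\rangle$ is a centered Gaussian of variance at most one. Since $R\ge4\tau$, the query is typical except with probability $2\Lambda^{-50}$.

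The corresponding real loss and comparator block are

$$f_t(v)=\Delta_ih_{\phi_t}(z_t(v))+Z_t,\qquad x^{(i)}_*=\frac{\varrho\,\theta_i}{2\sqrt d}.$$

Suppose that $\|\theta_i\|^2\le2d$, $\|\phi_t\|^2\in[d/2,2d]$ and $|Z_t|\le1/2$. Then $f_t$ is convex and $1/9$-Lipschitz. The function $f_t-Z_t$ vanishes at a block vector of norm at most $\sqrt2$, so $|f_t|\le1$ on $K$. Also $\|x_*^{(i)}\|\le\varrho$. By Lemma 5, a typical query produces the ideal observation and incurs regret at least $\Delta_i/4$.

*Blocks with $d_i<1600\tau^2$.* Draw $\theta_i$ uniformly from $\{-1,1\}$. In both experiments use

$$f_t(v)=\Delta_i\big|x^{(i)}_1/\varrho-\theta_i\big|+Z_t,\qquad \Delta_i=\frac14\min\Big\{\varrho,\frac1{\tau\sqrt{T_i}}\Big\}.$$

Since $d_i=O(L)$, inequality (10) holds again. The loss satisfies Assumption 2 whenever $|Z_t|\le1/2$. The comparator block is $(\varrho\theta_i,0,\dots,0)$.

The two possible mean observations differ by at most $2\Delta_i$ at every query. By the chain rule, the two laws of the ideal transcript have Kullback–Leibler divergence at most $8\tau^2T_i\Delta_i^2\le1/2$. Pinsker's inequality bounds their total variation distance by $1/2$. In each round, the event $\theta_ix^{(i)}_1\le0$ therefore has probability at least $1/4$. On this event the regret is at least $\Delta_i$, and it is nonnegative otherwise.

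*Coupling.* Given the hidden parameters, the real adversary computes $\mu_t$ from the transcript by the ideal posterior formula. It uses the losses above, but plays $f_t=0$ whenever a stated norm or offset condition fails. The comparator has the stated blocks if they all have norm at most $\varrho$, and is $0$ otherwise. It lies in $K$ and depends only on the hidden parameters.

In the first round of a large block, $\phi_t=\theta_i$. A union bound therefore shows that all norm, offset and typicality conditions hold except with probability $6\Lambda^{-49}$. On that event the two experiments coincide. Since $\Delta_i\le1$ and the real regret is at least $-2T$, the average regret is at least

$$\frac14\sum_i\Delta_iT_i-18T\Lambda^{-49}.$$

Some fixed choice of the hidden parameters does at least as well for the adversary. Now apply (10). ∎

**Proof of Theorem 3.** The first bound uses the standard linear construction. Take $d_s=T$, and let $K$ be the product of the unit ball in $\mathbb R^n$ with $\{y:\|y\|\le D_s,\ \|y\|_\infty\le1\}$. Let $f_t$ be the $t$-th coordinate of $y$ multiplied by an independent uniform sign $s_t$. Every learner has expected loss zero. The comparator $y=-\min\{1,D_s/\sqrt T\}\,(s_t)_{t\le T}$ has total loss $-\min\{T,D_s\sqrt T\}$. Fixing a suitable sign sequence proves the bound. In particular $\mathfrak R\ge1$, which absorbs the additive $-1$ in Lemma 6.

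For the second bound, let

$$M_*=\max\{D_c^2,\ D_c\sqrt T/d\},\qquad M=\lfloor\min\{n/d,\ T,\ M_*\}\rfloor\ge1 .$$

Apply Lemma 6 with $d_i=d$ and $T_i=\lfloor T/M\rfloor$. This gives

$$\mathfrak R\ge\frac c{L^2}\min\Big\{T,\ \sqrt{dD_c}\,T^{3/4},\ \frac{D_cT}{\sqrt M},\ \sqrt d\,M^{1/4}T^{3/4},\ d^{3/2}\sqrt{MT}\Big\}.$$

Since $M\le M_*$, the third entry is at least the smaller of the first two. For the last two entries there are three cases, each up to absolute constants.

- If $M=\lfloor n/d\rfloor$, they equal $(nd)^{1/4}T^{3/4}$ and $d\sqrt{nT}$.
- If $M=T$, both are at least $T$.
- If $M=\lfloor M_*\rfloor$, both are at least $\sqrt{dD_c}\,T^{3/4}$.

Each case gives the claimed bound. ∎

### D. Proofs of the Corollaries

**Proof of Corollary 4.** For the upper bound, take the best of Theorem 1, Proposition 2 and $2T$. For the lower bound, take the larger of the two bounds in Theorem 3.

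The entry $(nd)^{1/4}T^{3/4}$ is at least $\sqrt{dD_c}\,T^{3/4}$ when $n\ge dD_c^2$. It is at least $d\sqrt{nT}$ when $T\ge nd^3$. In either case it can be omitted. In general,

$$(nd)^{1/4}T^{3/4}=d^{-1/4}\big(T\cdot d\sqrt{nT}\big)^{1/2}\ge d^{-1/4}\min\{T,d\sqrt{nT}\}.\qquad∎$$

**Proof of Corollary 5.** For the lower bound, apply Lemma 6 with $\varrho=1$. Since $T_i\ge d_i^4$, its $i$-th minimum equals $d_i^{3/2}\sqrt{T_i}$. The linear construction in Theorem 3 gives $D_s\sqrt T$ under any schedule. The larger of these two bounds is at least half their sum.

For the upper bound, group the clients by the dyadic ranges of $d_i$ and $T_i$. There are $O(L^2)$ groups. For each group, run CSL on the projection of $K$ onto that group's blocks and the server coordinates. Lift each query to any point of $K$ with that projection.

Consider a group of $m$ clients with $d_i\in[d',2d')$ and $T_i\in[T',2T')$. Its client term in Theorem 1 is

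$$\tilde O\big(d'\sqrt{md'\cdot mT'}\big)=\tilde O\Big(\sum_{i\text{ in the group}}d_i^{3/2}\sqrt{T_i}\Big).$$

By Cauchy–Schwarz, the server terms of all groups sum to $O(L)\,D_s\sqrt T$. ∎
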